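# Dynamic system optimum problems with FIFO and non-vehicle holding constraints: Non-existence of convergent numerical schemes under time-varying capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic system optimum simultaneous route and departure time choice (DSO-SRDTC) problems in the link transmission model, with both first-in-first-out (FIFO) and non-vehicle holding (NVH) constraints. Capacities may vary over time and may temporarily be zero. We prove that no algorithm generates, for every instance, a sequence that converges to the continuous-time optimal total system travel cost, or even to within a prescribed constant factor of it. Finitely many nested limits do not suffice either, because deciding whether a given cost is attainable is $\Sigma^1_1$-complete. For each factor, the result holds on one fixed acyclic network with two destinations, for every sufficiently long horizon, and under link-based, intersection-movement-based, and path-based FIFO. It allows flow rates that switch infinitely often. If rates must be piecewise constant, or the usual discrete-time models are used with any time step, the best cost can exceed the continuous-time optimum by an arbitrary factor. No algorithm approximates that best cost within a constant factor. With a unit time step, constant-factor approximation is hard for the existential theory of the reals. In contrast, for the link-based model on acyclic networks with non-binding storage, a convergent scheme exists if NVH is dropped, if FIFO is dropped, or if there is only one destination.

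**Keywords:** Dynamic traffic assignment; system optimum; link transmission model; vehicle holding; first-in-first-out; time discretization; computability.

## 1. Introduction

System optimum dynamic traffic assignment seeks the least total cost at which a road network can serve its demand. It supplies the benchmark against which tolls, signal plans, and evacuation plans are judged (Merchant and Nemhauser, 1978; Ziliaskopoulos, 2000; Ma et al., 2014). With kinematic wave dynamics, such as the link transmission model (LTM) of Yperman (2007), its relaxed form is a linear program (LP).

The LP omits two properties of traffic. FIFO requires vehicles to leave a link in their order of entry. It makes the feasible set non-convex when there are several destinations (Carey, 1992; Bar-Gera and Carey, 2017). NVH requires vehicles to advance when nothing obstructs them (Shen et al., 2007). Long and Szeto (2019) imposed both properties on the LTM and solved the resulting discrete-time models by branch-and-bound. Long et al. (2018) added departure time choice and compared link-based, intersection-movement-based, and path-based formulations. They allowed time-varying capacities, including closures caused by incidents.

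These models are approximations of a problem in continuous time. Their use rests on the expectation that a fine enough time step, or failing that a better discretization, recovers the continuous-time optimum. Existing hardness results do not test this expectation. Erera et al. (2002) proved that access control on FIFO networks is NP-hard, and Hall et al. (2007) proved that multicommodity flows over time are NP-hard. Such results concern running time. Even undecidability would leave the expectation intact, since a scheme can converge without providing a stopping rule. On the positive side, Sipione et al. (2026) obtained a tight convex relaxation when speed limits can be set separately for each commodity.

In this paper, we show that the expectation is false when FIFO and NVH are imposed together and temporary closures are allowed. The contributions are as follows.

First, we prove that **no convergent numerical scheme exists** for the continuous-time optimum, even up to a constant factor (Theorem 1 and Corollary 1). This covers all algorithms, whether or not they use time grids. The hard instances are feasible, acyclic, and have two destinations, and lengthening the horizon does not help. We are not aware of an earlier result of this kind in traffic assignment.

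Second, we show that restricting attention to piecewise constant rates, or to the models of Long et al. (2018), does not remove the difficulty. These optima can exceed the continuous-time optimum by an arbitrary factor. Moreover, no algorithm can select a time step that is within a constant factor of the best time step (Theorem 2 and Corollary 2).

Third, we prove that with a unit time step, approximating the optimum within any constant factor is hard for the existential theory of the reals (Theorem 3).

Fourth, we give convergent schemes for the link-based problem without NVH. On acyclic networks with non-binding storage, we also give them for the problem without FIFO and for a single destination (Theorem 4). The hard instances belong to this class, so the first result needs all three of FIFO, NVH, and a second destination.

Several ingredients are known. Recurring computations are a standard source of high undecidability (Harel, 1986; Alur and Henzinger, 1994). Compressing infinitely many steps into finite time goes back at least to Asarin and Maler (1998), and classifying problems by nested limits follows Hansen (2011). Han et al. (2016) studied the ill-posedness of a FIFO diverge when a vanishing share of its traffic is blocked. Graf et al. (2025) used a large commodity to magnify a local delay. The gap in Theorem 2 is analogous to the Lavrentiev gap in the calculus of variations (Ball and Knowles, 1987). Our new mechanism is that NVH at a diverge can enforce a *strict* inequality. FIFO queues can then impose such an inequality at infinitely many time scales.

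Section 2 formulates the problems. Section 3 treats FIFO and NVH together, and Section 4 treats them separately. Section 5 gives examples and Section 6 concludes. Appendix A contains the proofs.

## 2. The DSO-SRDTC problems

### 2.1. Notations

Each origin has one origin link and each destination has one destination link. Vehicles remain on their destination link after arrival. A vehicle bound for destination $s$ is said to have *type* $s$.

| Symbol | Meaning |
|---|---|
| $A,\ A_R,\ A_S$ | sets of links, origin links, and destination links |
| $\Gamma(a)$ | successor links of link $a$ |
| $\tau_a,\ \iota_a$ | free-flow and backward wave travel times (positive integers) |
| $J_a$ | storage capacity |
| $Q_a(t),\ C_a(t)$ | inflow and outflow capacities |
| $D_a^s,\ D^s$ | demand of type $s$ at origin link $a$, and in total |
| $T,\ [t^-,t^+]$ | horizon and desired arrival window (integers) |
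| $U_a^s,\ V_a^s$ | cumulative inflow and outflow of type $s$ |
| $U_a,\ V_a$ | their sums over $s$ |

All data are rational and finite. Capacities are non-negative, constant between consecutive integers, and constant from some time on. The unit costs of travel time, early arrival, and late arrival are fixed rationals $\alpha,\beta,\gamma$ with $0<\beta<\alpha<\gamma$.

### 2.2. Feasible flows and total system travel cost

A *flow* consists of non-decreasing Lipschitz functions $U_a^s$ for $a\in A$ and $V_a^s$ for $a\notin A_S$, all zero for $t\le0$. They satisfy

$$V_a^s(t)\le U_a^s(t-\tau_a),\tag{1}$$

$$U_a'\le Q_a,\qquad V_a'\le C_a,\qquad U_a(t)\le V_a(t-\iota_a)+J_a,\tag{2}$$

wherever the terms are defined. Each type is conserved at every node other than an origin or destination. All demand departs and arrives by time $T$.

Let $\mathrm{Dep}^s=\sum_{a\in A_R}U_a^s$, and let $\mathrm{Arr}^s$ be the inflow of the destination link of $s$. The total system travel cost (TSTC) is

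$$\eta=\sum_s\left[\alpha\int_0^T(\mathrm{Dep}^s-\mathrm{Arr}^s)\,dt+\beta\int_0^{t^-}\mathrm{Arr}^s\,dt+\gamma\int_{t^+}^T(D^s-\mathrm{Arr}^s)\,dt\right].\tag{3}$$

### 2.3. FIFO and NVH constraints

**Definition 1 (FIFO).** A flow satisfies link-based FIFO if, for every $a\notin A_S$ and every $t$, there is an entry time $e$ with $V_a^s(t)=U_a^s(e)$ for all $s$. For intersection-movement-based and path-based FIFO, the curves are further disaggregated by next link or by path, and one entry time must serve all components.

**Definition 2 (NVH).** A flow satisfies NVH if, for every $a\notin A_S$ and almost every $t$, at least one of the following holds:

- $V_a(t)=U_a(t-\tau_a)$, that is, link $a$ has no queue;
- $V_a'(t)=C_a(t)$;
- $U_b'(t)=Q_b(t)$ for some $b\in\Gamma(a)$;
- $U_b(t)=V_b(t-\iota_b)+J_b$ for some $b\in\Gamma(a)\setminus A_S$.

These are the continuous-time forms of Definitions 15–17 and 6–8 of Long et al. (2018). Path-based FIFO implies intersection-movement-based FIFO, which implies link-based FIFO.

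All lower bounds in Section 3 use only link-based FIFO, and all flows constructed there satisfy path-based FIFO. **The bounds therefore hold for all three formulations.** In the constructed flows, a queue is always caused by the link's own outflow capacity or by a link that the queued traffic is about to enter. Thus the results do not exploit the leniency of Definition 2 toward unrelated successors.

Let $\eta^*$ be the infimum of (3) over NVH-FIFO flows. Let $\eta^*_{\rm pl}$ be the infimum over those whose cumulative curves are piecewise linear with finitely many pieces.

### 2.4. Discrete-time models

Let $\delta=1/N$ for a positive integer $N$. In the *$\delta$-model*, all curves are linear between multiples of $\delta$, and FIFO is required only at these grid times. NVH is required once per interval. Its two rate conditions refer to the interval, and its other two conditions refer to the end of the interval.

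This is the NVH-FIFO model of Long et al. (2018) with interval length $\delta$ and the TSTC as objective. We denote its optimal value by $\eta^*_\delta$. Those authors round arrival times up to grid times when charging schedule delay. The bounds in Section 3 only compare arrival times with integers, so they hold under either convention.

### 2.5. Complexity notions

A set of integers is *arithmetical* if it is defined by finitely many integer quantifiers applied to a decidable predicate. It is $\Sigma^1_1$ if one existential quantifier over integer sequences is also allowed in front. We use three known results.

1. Every $\Sigma^1_1$ set has the form $\{n:\exists f:\mathbb N\to\mathbb N\ \forall k\ \Phi(n,f(0),\dots,f(k))\}$ with $\Phi$ decidable. There are $\Sigma^1_1$-complete sets, and they are not arithmetical (Rogers, 1967, Chapter 16).
2. Machines with finitely many counters, using increments, decrements, and zero tests, compute all partial computable functions (Minsky, 1967).
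3. Deciding whether equations of the forms $\xi=1$, $\xi+\xi'=\xi''$, and $\xi\xi'=1$ have a common solution with all variables in $[1/2,2]$ is complete for $\exists\mathbb R$, the existential theory of the reals (Abrahamsen et al., 2022). The class $\exists\mathbb R$ contains NP.

## 3. The DSO-SRDTC problems with both FIFO and NVH constraints

Section 3.1 introduces constraints on cumulative curves, and Section 3.2 uses them to simulate computations. Section 3.3 realizes the constraints in a network. Section 3.4 makes every violation expensive, and Section 3.5 states the main results.

### 3.1. Profile systems

Fix an even integer $W\ge2$. Let $\mathbb T$ be $[0,W]$ in continuous time, and the set of grid times in $[0,W]$ in a $\delta$-model.

**Definition 3 (Admissible function).** A function $x:[0,W]\to\mathbb R$ is admissible if it is 1-Lipschitz and $x(0)=x(W)=0$. In a $\delta$-model it must also be linear between grid times.

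For admissible $x$, both $t+x(t)$ and $t-x(t)$ are cumulative curves of $W$ vehicles. We call them *profiles*. A *datum* is a function that vanishes at $0$ and $W$, is rational at the integers, and is linear between them. An example is $\Lambda(t)=\min\{t,W-t\}$.

**Definition 4 (Profile system).** A profile system is a finite list of constraints of the following kinds on admissible unknowns.

- **Linear constraint:** $\sum_j\lambda_jx_j\ge\kappa$ on $[0,W]$, with rational $\lambda_j$ and a datum $\kappa$.
- **Queue constraint** $\mathsf Q(x_1,x_2,z)$: $x_1+x_2\ge0$, and for each $t\in\mathbb T$ there is $e\in[0,W]$ with
$$e+x_1(e)=t+z(t),\qquad e+x_2(e)=t-z(t).\tag{4}$$
- **Saturation constraint** $\mathsf S(x_1,x_2,z)$, used only in continuous time: $\mathsf Q(x_1,x_2,z)$ holds, $|z'|\le1/2$ almost everywhere, and $|z'|=1/2$ almost everywhere on $\{x_1+x_2>0\}$.

The constraint $\mathsf Q$ describes a FIFO queue that discharges two types at total rate 2. The constraint $\mathsf S$ describes such a queue at a diverge whose branches have capacity $3/2$. There, NVH requires one branch to be saturated whenever vehicles are waiting. Unlike the other constraints, $\mathsf S$ is not preserved under uniform limits.

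A rational linear combination of unknowns and data can be named by an auxiliary unknown, using two linear constraints. This also requires the combination to be admissible. We use such combinations freely, and write $\mathsf{Comp}[m;y,z]$ for $\mathsf Q(m+y/3,\ m-y/3,\ z/3)$. It states that

$$m\ge0,\quad\text{and for each }t\in\mathbb T\text{ some }e\text{ satisfies }\ e+m(e)=t,\ \ y(e)=z(t).\tag{5}$$

Its three arguments are admissible whenever $|m'|\le1/2$ and $|y'|,|z'|\le3/2$. In continuous time, (5) then means that $m\ge0$ and $y(t)=z(t+m(t))$.

### 3.2. Simulating computations

**Definition 5 (Program and run).** A program consists of rational matrices $\mathbf E,\mathbf F$, a rational vector $\mathbf r$, a rational initial vector $\mathbf w_0\in[0,1]^d$, and a set of *binary* coordinates containing coordinate 1. Coordinate $d$ may be designated a *timer*. A run is a sequence $\mathbf w_0,\mathbf w_1,\dots$ in $[0,1]^d$ such that

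- binary coordinates belong to $\{0,1\}$, and the timer is strictly positive;
- $\mathbf E\mathbf w_k+\mathbf F\mathbf w_{k-1}\ge\mathbf r$ for $k\ge1$;
- the sequence stops at the first vector whose first coordinate is 1, and is infinite if there is none.

We store step $k$ of a run on the interval $I_k=(2/3)^k[4,6]$, whose midpoint is $t_k=5(2/3)^k$. Consecutive intervals share an endpoint. Take $W=12$ and define

$$g_0(t)=\max\{0,1-|t-5|\},\qquad g_k(t)=(2/3)^k\,g_0\big((3/2)^kt\big),\qquad \psi(t)=\max\{0,\min\{t,4-t\}\}.$$

Thus $g_k$ is the tent over $I_k$ with slopes $\pm1$. Only $g_0$, $\psi$, and $\Lambda$ are used as data.

The unknowns are a clock $g$, a vector $\mathbf x=(x_1,\dots,x_d)$, and shifted copies $\hat g$ and $\hat{\mathbf x}$. Let $M$ bound the absolute row sums of $\mathbf E$ and $\mathbf F$. The system of the program is

$$0\le g-g_0\le\psi,\tag{6}$$

$$0\le x_i\le g,\qquad 2x_i-g\text{ is admissible},\qquad |x_i-w_{0,i}\,g_0|\le g-g_0\qquad\text{for all }i,\tag{7}$$

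$$\mathsf{Comp}[\Lambda/2;\ \tfrac32\hat f,\ f]\qquad\text{for }f=g,x_1,\dots,x_d,\tag{8}$$

$$g=g_0+\hat g-\hat x_1,\tag{9}$$

$$\mathbf E\mathbf x+\mathbf F\hat{\mathbf x}+M(\hat x_1+g_0)\mathbf 1\ge(g-g_0)\mathbf r,\tag{10}$$

$$\mathsf{Comp}[x_i/2;\ g-x_i,\ g-x_i],\qquad\mathsf{Comp}[(g-x_i)/2;\ x_i,\ x_i]\qquad\text{for binary }i.\tag{11}$$

If the program has a timer, we add unknowns $y,z$ and the constraints

$$\mathsf S(g/3+y,\ g/3-y,\ z),\qquad -x_d\le z\le x_d.\tag{12}$$

Constraint (8) moves each step to the next interval. Constraint (12) keeps the timer positive, because $z$ must oscillate at a fixed slope while remaining between $-x_d$ and $x_d$.

**Proposition 1.** The system of a program has the following properties.

(i) If the program has a run, the system has a continuous-time solution. If the run stops at step $K$ and there is no timer, the system has a piecewise linear solution. That solution is valid in every $\delta$-model with $\delta=3^{-j}$ and $j>K$.

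(ii) If the system has a solution, the program has a run. If the solution is piecewise linear, and in particular if it is a solution in a $\delta$-model, the program has a run that stops.

See Appendix A.1 for the proof.

### 3.3. The core network

We now translate an arbitrary profile system into an acyclic *core* network with two terminal nodes $o_1,o_2$. Its demand consists of *streams*. Each stream has its own origin, $W$ vehicles, a type $s\in\{1,2\}$, and a designated route to $o_s$. Route choice remains free, and we will prove that the designated routes must be used. We write $\bar s=3-s$.

Assign integers $\pi(v)$ to the nodes, equal to zero at origins and strictly increasing along links. Give each link the free-flow time $\pi(\text{head})-\pi(\text{tail})$. At node $v$, *local time* $t$ means time $\pi(v)+t$. In local time, (1) says that a link's outflow curve lies below its inflow curve.

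A *bottleneck of rate $c(t)$* is a link with outflow capacity $c(t)$ during local time $[0,W]$. Its outflow capacity is zero at other times before a reopening time $H$, chosen in Section 3.4. Unspecified capacities are large constants, also chosen there. Components are joined by separate connecting links with unspecified capacities.

**Corridors.** For each unknown $x$, each type $s$, and each sign $\pm$, build a chain of bottlenecks of rate 2, called *taps*. One *carrier* stream of type $\bar s$ traverses the whole chain. At the tail of each tap a new stream of type $s$, called a *probe*, joins the carrier. At the head of that tap, the probe leaves on its own connecting link.

The intended profiles are $t\mp x(t)$ for the carrier and $t\pm x(t)$ for the probes. We denote such a probe by $\langle s,\pm x\rangle$. Each corridor has a first tap for calibration and one further tap for each use below.

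**Tests.** A test with datum $\kappa$ is a bottleneck of rate $\nu+\kappa'(t)$ into which $\nu$ streams merge, where $\nu\ge\max|\kappa'|$. Its head is connected to $o_s$ exactly when one of these streams has type $s$. Unless stated otherwise, $\nu=2$ and $\kappa=0$.

**Calibration.** Each unknown $x$ has four tests. For each type, one test receives the two carriers of that type after their last taps. A third test receives the first probes $\langle1,+x\rangle$ and $\langle2,-x\rangle$. A fourth receives the first probes $\langle1,-x\rangle$ and $\langle2,+x\rangle$.

**Linear constraints.** Clear denominators so that all $\lambda_j$ are integers. Send $|\lambda_j|$ probes $\langle1,\operatorname{sgn}(\lambda_j)x_j\rangle$ for each $j$ to a test with datum $\kappa$. If $\nu$ is too small, add pairs of probes with opposite signs.

**Queue constraints.** A *queue unit with output $z$* is a bottleneck of rate 2 that receives one stream of each type. Its type 1 stream continues to a test shared with $\langle1,-z\rangle$. Its type 2 stream continues to a test shared with $\langle2,+z\rangle$. For $\mathsf Q(x_1,x_2,z)$, feed such a unit with $\langle1,+x_1\rangle$ and $\langle2,+x_2\rangle$.

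**Saturation constraints.** For $\mathsf S(x_1,x_2,z)$, first impose $\mathsf Q(x_1,x_2,z)$ and add an auxiliary unknown equal to $2z$. Then merge new probes $\langle1,+x_1\rangle$ and $\langle2,+x_2\rangle$ onto a link $q$. This link has exactly two successors $f_1,f_2$, each with inflow capacity $3/2$.

- Link $f_2$ carries the type 2 stream to a test shared with $\langle2,+z\rangle$.
- Link $f_1$ carries the type 1 stream directly into a further queue unit with output $z$. The other input of that unit is $\langle2,-z\rangle$.

### 3.4. The complete network

Let $D_s$ be the core demand of type $s$. For an integer $R\ge1$, define

$$\theta=\max\pi+W+1,\qquad L=\theta+5+7R,\qquad P=\left\lceil\frac{(\alpha+\gamma)(L+4)(D_1+D_2+2)}{\alpha}\right\rceil,$$

$$H=L+7RP,\qquad B=7\alpha P.$$

Both destinations have the arrival window $[\theta+4,\theta+5]$. For each $s\in\{1,2\}$, add the links in Table 1, all with free-flow time 1.

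**Table 1.** The links between terminal $o_s$ and the destinations.

| Link | Feeds | Specified capacity before time $H$ |
|---|---|---|
| Collector $d_s$, starting at $o_s$ | $c_s$ | none |
| Origin link of a *guard*, with demand 1 of type $\bar s$ | $h_s$ | outflow 1 during $[1,2]$, otherwise 0 |
| Waiting link $h_s$ | $c_s$ | none |
| Counter $c_s$ | $p_s$ | inflow $D_s$ during $[\theta,\theta+1]$, 1 after $L$, otherwise 0 |
| Origin link of a *platoon*, with demand $P$ of type $s$ | $p_s$ | outflow 0 until $\theta+2$, then $P$ |
| Detector $p_s$ | two exit links | none |
| Exit link to $s$ | destination link of $s$ | none |
| Exit link to $\bar s$ | destination link of $\bar s$ | inflow 0 until $L$, then 1 |

If the core does not deliver all its type $s$ vehicles in time, NVH forces traffic of the other type through the counter. That traffic then blocks the platoon on the detector.

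Let $\bar D$ be the total demand. Set $J_a=\bar D+1$ and $\iota_a=1$ on every link, so storage never binds. From time $H$ on, every specified capacity equals $\bar D$, which is also its peak value.

All remaining capacities are constants called *ample*. They exceed $\bar D$ and are chosen in topological order according to two rules:

- an ample inflow capacity exceeds the sum of the peak outflow capacities of the link's predecessors;
- an ample outflow capacity exceeds the link's peak inflow capacity.

Let $T_0$ be $H+1$ plus the longest free-flow path time. The next three propositions hold for every $T\ge T_0$. They apply in continuous time and, for systems without saturation constraints, in every $\delta$-model.

**Proposition 2.** Suppose that link $a$ has ample outflow capacity and all its successors have ample inflow capacity. Then every NVH flow satisfies $V_a^s(t)=U_a^s(t-\tau_a)$.

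**Definition 6 (Punctual flow).** A flow is punctual if $U_{d_s}^s(\theta)=D_s$ for $s=1,2$.

**Proposition 3.** (i) Every punctual NVH-FIFO flow yields a solution of the profile system. (ii) Every solution yields an NVH flow with path-based FIFO and TSTC at most $B$. Both constructions preserve piecewise linearity.

**Proposition 4.** The instance has a piecewise linear NVH flow with path-based FIFO. Every NVH-FIFO flow that is not punctual has TSTC at least $7\gamma RP$, which exceeds $RB$.

See Appendices A.2–A.4 for the proofs.

### 3.5. Main results

Call a computable sequence of instances $\mathcal I_0,\mathcal I_1,\dots$ a *two-destination family* if they share one acyclic network with two destinations and non-binding storage, and differ only in the outflow capacities of two links. Capacities may be time-varying and temporarily zero.

**Theorem 1.** Let $X$ be a $\Sigma^1_1$-complete set and let $R\ge1$ be an integer. There are a two-destination family and numbers $B,T_0$ such that, for every $T\ge T_0$, all instances are feasible and

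$$n\in X\ \Rightarrow\ \eta^*(\mathcal I_n)\le B,\qquad\quad n\notin X\ \Rightarrow\ \eta^*(\mathcal I_n)>RB.$$

Moreover, deciding whether a given instance has a continuous-time flow with NVH, link-based FIFO, and TSTC at most a given bound is $\Sigma^1_1$-complete.

**Corollary 1.** Fix $\rho\ge1$ and $k\ge1$. No algorithm computes rationals $r(\mathcal I;j_1,\dots,j_k)$ such that

$$\eta^*(\mathcal I)/\rho\ \le\ \lim_{j_1\to\infty}\cdots\lim_{j_k\to\infty}r(\mathcal I;j_1,\dots,j_k)\ \le\ \rho\,\eta^*(\mathcal I)$$

for all feasible instances. This remains true on a single two-destination family, and if any of the limits is replaced by $\liminf$ or $\limsup$.

The case $k=1$ excludes every convergent discretization, including adaptive ones, regardless of running time. The optimal flows behind Theorem 1 switch rates infinitely often. The next theorem concerns flows that do not.

**Theorem 2.** Let $Y$ be the halting set and let $R\ge1$ be an integer. There are a two-destination family and numbers $B,T_0$ such that, for every $T\ge T_0$, all instances are feasible in every time model and the following hold.

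(i) $\eta^*(\mathcal I_n)\le B$ for all $n$.

(ii) If $n\in Y$, then $\eta^*_{\rm pl}(\mathcal I_n)\le B$, and $\eta^*_\delta(\mathcal I_n)\le B$ for $\delta=3^{-j}$ and all large $j$.

(iii) If $n\notin Y$, then $\eta^*_{\rm pl}(\mathcal I_n)>RB$ and $\inf_\delta\eta^*_\delta(\mathcal I_n)>RB$.

**Corollary 2.** The ratios $\eta^*_{\rm pl}/\eta^*$ and $\inf_\delta\eta^*_\delta/\eta^*$ are unbounded. No terminating algorithm approximates $\eta^*_{\rm pl}$ or $\inf_\delta\eta^*_\delta$ within a constant factor on all instances. No algorithm always selects a time step whose optimal TSTC is within a constant factor of $\inf_\delta\eta^*_\delta$.

**Theorem 3.** Let $\delta=1$ and let the horizon be given in unary. For every fixed integer $R\ge1$, it is $\exists\mathbb R$-hard to distinguish $\eta_1^*\le B$ from $\eta_1^*>RB$, where $B$ is part of the input. This holds on feasible acyclic instances with two destinations and time-varying capacities. For the link-based and intersection-movement-based models, deciding whether a given cost is attainable is $\exists\mathbb R$-complete.

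Consequently, unless $\exists\mathbb R=\mathrm{NP}$, no mixed-integer linear program (MILP) constructible in polynomial time approximates these models within a constant factor.

See Appendices A.5–A.7 for the proofs.

## 4. The DSO-SRDTC problems without NVH or without FIFO constraints

This section concerns the link-based formulation. Let $\eta^{\rm F}$, $\eta^{\rm N}$, and $\eta^{\rm R}$ be the continuous-time optimal TSTCs with FIFO only, with NVH only, and with neither. Let $\eta^{\rm R}_\delta$ be the value of the LP obtained by removing both conditions from the $\delta$-model.

Add the following condition to that LP. For every link $a\notin A_S$ and grid time $t$, there must be a grid time $l$ with

$$U_a^s(l)\le V_a^s(t)\le U_a^s(l+\delta)\qquad\text{for all }s.\tag{13}$$

Binary variables that select $l$ turn this into a MILP. Denote its value by $\zeta_\delta$.

**Theorem 4.** There is a constant $c$, computable from the instance, with the following properties.

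(i) If $\eta^{\rm F}$ is finite, then $\zeta_\delta-c\delta\le\eta^{\rm F}$ and $\zeta_\delta\to\eta^{\rm F}$ as $\delta\to0$.

(ii) Suppose that $\eta^{\rm R}$ is finite, the network is acyclic, and every storage capacity exceeds the total demand. Then $\eta^{\rm N}=\eta^{\rm R}$ and $0\le\eta_\delta^{\rm R}-\eta^{\rm R}\le c\delta$. If there is also only one destination, then $\eta^*=\eta^{\rm R}$.

See Appendix A.8 for the proof.

The instances of Section 3 are acyclic and have non-binding storage. Within that class, Corollary 1 therefore fails as soon as NVH, FIFO, or the second destination is removed.

## 5. Examples

**Example 1. An explicit instance on which refinement of the time step fails.**

Take the program with one coordinate, initial value $w_0=0$, and the inequality $-w_k\ge0$. Its only run is infinite. The essential constraint of its system is

$$g(t)=g_0(t)+\tfrac23\,g\big(t+\Lambda(t)/2\big).$$

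The solution $g=\sum_kg_k$ is a zigzag whose corners accumulate at time zero. By Propositions 1, 3, and 4, the corresponding network has a continuous-time flow of cost at most $B$. Every $\delta$-model costs more than $RB$, because no grid contains all the corners. The same is true of every flow with finitely many rate changes.

**Example 2. The storage assumption in Theorem 4(ii) is needed.**

Consider one destination and two origins, each with demand 1. Origin link 1 feeds link $a$, which feeds link $b$. Origin link 2 feeds $b$ directly, and $b$ feeds the destination link. All travel times are 1.

Before a late reopening time $H$, origin link 1 can discharge only during $[1,2]$ and origin link 2 only during $[5,6]$, each at rate 1. Link $b$ has storage 1 and cannot discharge before time 8. All other limits are ample, the arrival window is $[10,11]$, and the horizon is long enough for feasibility.

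If holding is allowed, the first stream waits on $a$ while the second enters $b$, and both arrive by time 11. Under NVH, all traffic that enters $a$ during $[1,2]$ reaches $b$ by time 3 and occupies its storage. At least one unit of demand must then wait until $H$. Hence $\eta^{\rm N}/\eta^{\rm R}$ is unbounded as $H$ grows.

The same argument applies with $\delta=1$. The equality of optimal TSTCs with and without NVH in Theorem 1 of Long et al. (2018) can therefore fail when storage binds under time-varying capacities. None of our proofs uses that theorem.

## 6. Conclusions

We have shown that, with temporary closures, the continuous-time system optimum under FIFO and NVH cannot be obtained by any computable limiting process of finite depth, even up to a constant factor. Two destinations suffice, and neither a longer horizon nor a finer FIFO formulation removes the obstruction. The existing discrete-time models can miss the optimum by an arbitrary factor at every time step. Allowing vehicle holding restores convergence through the MILP of Section 4.

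These are worst-case results. The constructions use closures, exactly matched capacities and demands, and the ability of an arbitrarily small amount of fluid to block a FIFO link. We have not shown that the obstruction survives perturbation of the data, or that it occurs when all capacities are strictly positive. A general convergence theorem for NVH-FIFO models must exclude at least one feature of these constructions. Whether strictly positive capacities suffice remains open.

## Appendix A: Proofs of Propositions and Theorems

### A.1. Proof of Proposition 1

**(i)** Let the run have last index $K\le\infty$. Set

$$g=\sum_{k\le K}g_k,\qquad \mathbf x=\sum_{k\le K}\mathbf w_kg_k,\qquad \hat g=\sum_{k\le K}g_{k+1},\qquad\hat{\mathbf x}=\sum_{k\le K}\mathbf w_kg_{k+1}.$$

These functions are admissible and satisfy (6) and (7). The map $t+\Lambda(t)/2$ equals $3t/2$ on $[0,6]$ and maps $[6,12]$ onto $[9,12]$. This gives (8).

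We have $\hat x_1=g_{K+1}$ if the run stops, and $\hat x_1=0$ otherwise. This gives (9).

On $I_k$ with $1\le k\le K$, constraint (10) is the transition inequality multiplied by $g_k$. On $I_0$, and on $I_{K+1}$ when $K$ is finite, it holds by the choice of $M$. Elsewhere both sides vanish.

For binary $i$, one of $x_i$ and $g-x_i$ vanishes on each $I_k$. The maps $t+x_i(t)/2$ and $t+(g-x_i)(t)/2$ preserve each $I_k$ and fix all other points. Each map is the identity wherever the function composed with it is non-zero. This gives (11).

Suppose that there is a timer, so that $w_{k,d}>0$. Partition the interior of $I_k$ into countably many intervals, each of length at most $w_{k,d}$ times the minimum of $g_k$ on it. On each of these intervals, let $z$ be the tent with slopes $\pm1/2$. Put $z=0$ elsewhere and $y(t)=z(t+g(t)/3)$. Then $|z|\le x_d$ and $|y'|\le2/3$. Hence $g/3\pm y$ are admissible and (12) holds.

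If $K$ is finite and there is no timer, all breakpoints are multiples of $3^{-(K+1)}$. This proves the remaining claim.

**(ii)** We show by induction that, until the run stops, the following hold:

- $g=g_k$ on $I_k$;
- the endpoints and midpoint of $I_k$ belong to $\mathbb T$;
- the vectors $\mathbf x(t_j)/g(t_j)$, $j\le k$, form the beginning of a run.

We denote these vectors by $\mathbf w_j$. By (6), $g=g_0$ on $[4,12]$. By (7), $\mathbf x(t_0)/g(t_0)$ is the prescribed initial vector.

Suppose that the first two statements hold for $k$. By (7), $\mathbf w_k\in[0,1]^d$. Since $|2x_i'-g'|\le1$, both $x_i$ and $g-x_i$ are non-decreasing on the left half of $I_k$ and non-increasing on the right half. In particular,

$$x_i(t_k)=0\quad\Rightarrow\quad x_i=0\text{ on }I_k.\tag{A1}$$

*Binary coordinates.* Suppose that $0<x_i(t_k)<g(t_k)$ for a binary $i$. The map $t+x_i(t)/2$ is strictly increasing, fixes the left endpoint of $I_k$, and sends $t_k$ to a larger value. The first constraint in (11) therefore gives $e<t_k$ in the left half of $I_k$ with $(g-x_i)(e)=(g-x_i)(t_k)$. By monotonicity, $g-x_i$ is constant just to the left of $t_k$. The second constraint gives the same conclusion for $x_i$. Their sum has slope 1 there, which is a contradiction. Thus $w_{k,i}\in\{0,1\}$.

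*The timer.* If $w_{k,d}=0$, then (A1) and (12) give $z=0$ on $I_k$. But $g>0$ on its interior, so (12) requires $|z'|=1/2$ almost everywhere there. Hence $w_{k,d}>0$.

*The next step.* If $w_{k,1}=1$, the run stops. Otherwise $x_1=0$ on $I_k$ by (A1). Constraint (8) gives

$$\hat f(2t/3)=\tfrac23f(t)\qquad\text{for }t\in\mathbb T\cap[0,9].\tag{A2}$$

Apply (A2) and (9) to the endpoints and midpoint of $I_k$. It follows that $g$ agrees with $g_{k+1}$ at the endpoints and midpoint of $I_{k+1}$. Since $g$ is 1-Lipschitz and $g_{k+1}$ has slopes $\pm1$, they agree on all of $I_{k+1}$.

The midpoint $t_{k+1}$ is a corner of $g$. So is the left endpoint of $I_{k+1}$, because $g\ge0$. In a $\delta$-model, both points must therefore be grid times. The right endpoint of $I_{k+1}$ is the left endpoint of $I_k$, which is already in $\mathbb T$.

Finally, (A2) gives $\hat{\mathbf x}(t_{k+1})=\mathbf w_k\,g(t_{k+1})$. Evaluating (10) at $t_{k+1}$ yields $\mathbf E\mathbf w_{k+1}+\mathbf F\mathbf w_k\ge\mathbf r$, which completes the induction.

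If the run is infinite, $g$ has infinitely many corners and is not piecewise linear. □

### A.2. Proof of Proposition 2

No successor of $a$ can reach its inflow or storage capacity. Let $\omega(t)=U_a(t-\tau_a)-V_a(t)$. Almost everywhere on $\{\omega>0\}$, NVH gives $V_a'(t)=C_a(t)>U_a'(t-\tau_a)$, so $\omega'<0$. Since $\omega(0)=0$, it follows that $\omega=0$.

In a $\delta$-model, $\omega(t)>0$ similarly implies $\omega(t-\delta)>\omega(t)$. Iterating back to time zero gives a contradiction. By (1), equality of the totals implies equality for each type. □

### A.3. Proof of Proposition 3

**(i)** Consider a punctual NVH-FIFO flow. All curves below are in local time.

*Step 1: Routes.* All core vehicles of type $s$ pass $o_s$ before $H$. Hence none uses a core link from which $o_s$ is unreachable.

Every path from a core origin to a terminal contains exactly one test. A test designed for $\nu$ streams can discharge only $\nu W$ vehicles before $H$. These amounts sum to the core demand, so every test discharges at capacity throughout its window.

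A carrier test of type $s$ thus receives $2W$ vehicles, all of type $s$. The only origins of that type upstream of it belong to its two carriers. Both carriers therefore remain on their corridors.

Each tap must pass its carrier and the probe that joins at its tail, and these exhaust its capacity. No probe can therefore continue to the next tap. Nor can the last probe enter the carrier test. So every probe leaves as designated, and every tap discharges at capacity.

After a queue unit, each branch leads to only one terminal, so the types separate as designated. After a link $q$, only type 2 can use $f_2$. The test behind $f_2$ needs $W$ vehicles from it, so the entire type 2 stream uses $f_2$. The type 1 stream uses $f_1$.

Thus all streams follow their designated routes to the tests. Every queue unit passes $2W$ vehicles and discharges at capacity.

*Step 2: Unknowns.* Consider the four corridors of one unknown. Write $t+u_i^{s,\pm}(t)$ for the probe curve at the exit of tap $i$. The carrier curve there is $t-u_i^{s,\pm}(t)$. Both are non-decreasing from $0$ to $W$, so $u_i^{s,\pm}$ is admissible.

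By (1), the carrier curve can only decrease along its corridor. Hence $u_i^{s,\pm}\le u_{i+1}^{s,\pm}$. A test's total outflow is bounded by the upstream curves of its streams, so the calibration tests give

$$u_1^{1,+}+u_1^{2,-}\ge0,\qquad u_1^{1,-}+u_1^{2,+}\ge0,\qquad u_{\rm last}^{s,+}+u_{\rm last}^{s,-}\le0\quad(s=1,2).$$

Summing gives $0\le\sum u_1^{s,\pm}\le\sum u_{\rm last}^{s,\pm}\le0$. All these inequalities are therefore equalities, and $u_i^{s,\pm}$ is independent of $i$. With $x=u_1^{1,+}$, we obtain $u_i^{s,\pm}=\pm x$. Every probe thus leaves its tap with the intended profile.

*Step 3: Linear constraints.* The test of a linear constraint has outflow $\nu t+\kappa(t)$. Its inflow is at most $\nu t+\sum_j\lambda_jx_j(t)$. The constraint follows.

*Step 4: Queue constraints.* Let $Z_1,Z_2$ be the outflows of a queue unit with output $z$. Their sum is $2t$, and the two tests give $Z_1\ge t+z$ and $Z_2\ge t-z$. Hence

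$$Z_1=t+z,\qquad Z_2=t-z.\tag{A3}$$

By Proposition 2, the input probes are not delayed on their connecting links. The inputs are therefore exactly $t+x_1$ and $t+x_2$. Now (1) gives $x_1+x_2\ge0$, and FIFO gives (4). The entry time can be taken in $[0,W]$ because both inputs are constant outside that interval.

*Step 5: Saturation constraints.* We already know that $\mathsf Q(x_1,x_2,z)$ holds and $|z'|\le1/2$. Thus $t+z$ and $t-z$ are strictly increasing. By Proposition 2, the inputs of $q$ are $t+x_1$ and $t+x_2$. Let $Y_1,Y_2$ be its outflows.

Proposition 2 also applies to $f_1$, so the further queue unit has inputs $Y_1$ and $t-z$. Its outputs are given by (A3). For $0<t<W$, FIFO in that unit gives $e$ with

$$Y_1(e)=t+z(t),\qquad e-z(e)=t-z(t).$$

The second equation forces $e=t$. Hence $Y_1=t+z$.

Fix $0<t<t'<W$. Let $e\in[0,W]$ be a FIFO entry time on $q$ for exit time $t$, and let $e'$ satisfy (4) at time $t'$. Then

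$$e+x_1(e)=t+z(t)<t'+z(t')=e'+x_1(e'),$$

so $e<e'$. It follows that

$$Y_2(t)=e+x_2(e)\le e'+x_2(e')=t'-z(t').$$

Letting $t'\downarrow t$ gives $Y_2\le t-z$. The test behind $f_2$ gives the reverse inequality.

The queue on $q$ is therefore $x_1+x_2$, and its total outflow rate is 2, below its ample capacity. Almost everywhere on $\{x_1+x_2>0\}$, NVH requires $f_1$ or $f_2$ to be saturated. That is, $1+z'=3/2$ or $1-z'=3/2$. This proves $\mathsf S(x_1,x_2,z)$.

The unknowns were read directly from cumulative curves, so piecewise linearity is preserved.

**(ii)** Let each core stream depart with its intended profile and follow its designated route. Connecting links and taps operate in free flow.

A queue unit with output $z$ discharges the profiles $t+z$ and $t-z$, and so does each link $q$. For links fed by $t+x_1$ and $t+x_2$, condition (4) gives FIFO. Adding its two equations shows that $e\le t$, which gives (1). The further queue unit of a saturation constraint has no queue.

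Queue units satisfy NVH because they discharge at capacity. On $q$, the saturation constraint ensures that both branch capacities are respected and that one is attained whenever there is a queue.

Each test receives at least $\nu t+\kappa(t)$ by local time $t$. Let it discharge exactly that amount. For each relevant exit time, choose an entry time at which total inflow equals this outflow. Give each stream an outflow equal to its inflow at that entry time. This rule gives path-based FIFO, respects (1), and preserves piecewise linearity. The test satisfies NVH because it discharges at capacity.

All core vehicles of type $s$ reach the end of $d_s$ by time $\theta$. Using the same FIFO rule, let them enter $c_s$ at rate $D_s$ during $[\theta,\theta+1]$. They then travel in free flow.

The guard departs uniformly during $[0,1]$, waits on $h_s$, and enters $c_s$ at rate 1 during $[L,L+1]$. Whenever $d_s$ or $h_s$ has a queue, the inflow capacity of $c_s$ is attained, possibly because it is zero. Thus NVH holds.

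Each platoon departs uniformly during $[\theta+1,\theta+2]$ and arrives in free flow during $[\theta+4,\theta+5]$. The two platoons cost $6\alpha P$ in total. The other $D_1+D_2+2$ vehicles arrive by $L+4$ and cost at most $(\alpha+\gamma)(L+4)$ each. The TSTC is therefore at most $7\alpha P=B$. □

### A.4. Proof of Proposition 4

Let all demand depart uniformly during $[H,H+1]$ along the designated routes. Every capacity is then at least $\bar D$, so all vehicles travel in free flow and arrive by $T_0$. This proves feasibility.

Now consider an NVH-FIFO flow that is not punctual. Choose $s$ with $U_{d_s}^s(\theta)<D_s$.

If no guard traffic has entered $h_s$ by time 2, the whole guard arrives after $H$. Its cost is at least $\gamma(H-\theta-5)\ge7\gamma RP$.

Otherwise, we claim that a positive amount of type $\bar s$ enters $c_s$ by time $\theta+1$. If not, $h_s$ has a positive queue and zero outflow throughout $[\theta,\theta+1]$. Its only successor is $c_s$, so NVH forces $c_s$ to receive $D_s$ vehicles during that interval. All are of type $s$ and come from $d_s$. This contradicts $U_{d_s}^s(\theta)<D_s$.

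Proposition 2, applied to $c_s$, now gives $U_{p_s}^{\bar s}(\theta+2)>0$. The only exit from $p_s$ toward $\bar s$ is closed until $L$, so $V_{p_s}^{\bar s}(L)=0$. A FIFO entry time for exit time $L$ must therefore satisfy $e<\theta+2$. The platoon cannot enter $p_s$ before $\theta+2$, and hence

$$V_{p_s}^s(L)=U_{p_s}^s(e)\le D_s.$$

The only other way to destination $s$ is also closed until $L$. Thus at least $P$ vehicles of type $s$ arrive after $L$. They cost at least $\gamma P(L-\theta-5)=7\gamma RP$. Since $\gamma>\alpha$, this exceeds $RB$. □

### A.5. Proof of Theorem 1 and Corollary 1

*Counter machines as programs.* Represent the current instruction by binary indicators, with coordinate 1 indicating the halt instruction. Represent a counter value $j$ by $2^{-j}$. An increment halves this coordinate and a decrement doubles it. The counter is zero when the coordinate equals 1, and is non-zero when it is at most $1/2$.

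The transition relation, including nondeterministic choices, is then a finite union of rational polytopes. Introduce one binary selector for each polytope. Require at least one selector to equal 1, and impose the selected inequalities by the usual big-$M$ method. Set the selectors to zero in $\mathbf w_0$. This gives a program as in Definition 5 whose runs represent the computations. An input $n$ in the first counter affects only one initial coordinate, which equals $2^{-n}$.

*The hard program.* Write $X$ in the form stated in Section 2.5. Construct a machine that starts at a marked instruction and works in stages.

At stage $k$, it guesses $f(k)$ by a nondeterministic increment loop and evaluates $\Phi(n,f(0),\dots,f(k))$. If the result is true, it returns to the marked instruction and begins the next stage. Otherwise it enters an unmarked infinite loop. It never halts. Then $n\in X$ exactly when some computation visits the marked instruction infinitely often.

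Add a timer with initial value 1. Require it to double after every unmarked instruction, and leave its next value free after the marked instruction.

The timer lies in $(0,1]$, so it cannot double forever. Every run thus visits the marked instruction infinitely often. Conversely, given such a computation, set the timer to $2^{-j}$ whenever the next marked visit is $j\ge0$ steps away. This gives a run. The program therefore has a run exactly when $n\in X$.

*The instances.* Apply Proposition 1 and the construction of Sections 3.3 and 3.4. If $n\in X$, Proposition 3(ii) gives a flow of cost at most $B$. If $n\notin X$, Proposition 3(i) excludes punctual flows, and Proposition 4 gives $\eta^*>RB$.

The input occurs only in two inequalities from (7), for the coordinate $i$ of the first counter:

$$g+x_i\ge(1+2^{-n})g_0,\qquad g-x_i\ge(1-2^{-n})g_0.$$

Each is a test with $\nu=2$. Only the outflow capacities of these two tests depend on $n$, so the instances form a two-destination family.

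*Membership in $\Sigma^1_1$.* A flow is specified by its values at dyadic times, which can be coded by one integer sequence. Feasibility and the cost bound are arithmetical in this code.

By continuity and compactness, FIFO is equivalent to the following arithmetical condition. For every link, dyadic $t$, and positive integer $j$, some dyadic $e\in[0,T]$ satisfies $|V_a^s(t)-U_a^s(e)|\le1/j$ for all $s$.

NVH says that, for each link, the minimum of the non-negative slacks in Definition 2 has integral zero. Replace the curves by their dyadic interpolants. By Lebesgue differentiation and bounded convergence, the resulting integrals converge to that integral. So NVH is arithmetical as well. Existence of a flow with cost at most a given bound is therefore $\Sigma^1_1$, and the construction above proves completeness.

*The corollary.* Take an integer $\rho'\ge\rho$ and apply the theorem with $R=(\rho')^2$. The iterated limit would be at most $\rho'B$ exactly when $n\in X$. Comparing a finitely iterated limit, lower limit, or upper limit of computable rationals with a rational is an arithmetical condition. This would make $X$ arithmetical, which is a contradiction. □

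### A.6. Proof of Theorem 2 and Corollary 2

Take a deterministic counter machine that halts on input $n$ exactly when $n\in Y$, and otherwise runs forever. Encode it as in Appendix A.5, without a timer. The program always has a run, and it has a run that stops exactly when $n\in Y$.

Propositions 1(i) and 3(ii) give statements (i) and (ii). If $n\notin Y$, Proposition 1(ii) excludes both piecewise linear solutions and solutions in any $\delta$-model. Propositions 3(i) and 4 then give statement (iii), with the uniform lower bound $7\gamma RP$.

Statements (i) and (iii) show that the two ratios are unbounded. An approximation within an integer factor $\rho$ would decide $Y$ when $R=\rho^2$.

Finally, suppose that an algorithm selects a step $\delta$ that is within an integer factor $\rho$ of the best. Take $R=\rho$. Then $n\in Y$ exactly when $\eta_\delta^*\le\rho B$ for the selected step. For a given $\delta$, this is a first-order sentence over the reals and is decidable (Tarski, 1951). This would again decide $Y$. □

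### A.7. Proof of Theorem 3

Take $W=2$ and $\delta=1$. An admissible function is then determined by its value at time 1, and $\Lambda(1)=1$.

Given equations of the form in item 3 of Section 2.5, represent each variable $\xi$ by an unknown $x_\xi$ with $x_\xi(1)=\xi/8$. The bounds on the variables and the equations $\xi=1$ and $\xi+\xi'=\xi''$ are linear constraints. Represent $\xi\xi'=1$ by

$$\mathsf{Comp}[x_\xi;\ x_{\xi'}+\Lambda/64,\ x_{\xi'}].$$

Its arguments are admissible, and (5) is automatic at times 0 and 2. At time 1, it reads

$$e(1+\xi/8)=1,\qquad e(\xi'/8+1/64)=\xi'/8.$$

Eliminating $e$ gives exactly $\xi\xi'=1$.

Each equation uses a bounded number of unknowns and probes. Choose $\pi$ by a topological numbering. For fixed $R$, the network size, demands, and $T_0$ are polynomial in the input size, and the ample capacities have polynomial bit length. Propositions 3 and 4 give the stated gap with $T=T_0$.

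For membership, the link-based and intersection-movement-based models have polynomially many variables. Each FIFO condition is a disjunction over the interval containing the entry time, followed by bilinear interpolation equations. Each NVH condition is a disjunction of linear equations. Attainability of a given cost is thus an existential sentence over the reals of polynomial size. □

### A.8. Proof of Theorem 4

The capacities give a common Lipschitz bound for all cumulative curves. Sampling a flow at grid times and interpolating preserves feasibility, because all travel times and capacity breakpoints are on the grid. It changes (3) by at most $c\delta$, with $c$ computable from the Lipschitz bound and the other data.

**(i)** A sampled FIFO flow satisfies (13): take the grid interval containing its entry time. Hence $\zeta_\delta\le\eta^{\rm F}+c\delta$.

Conversely, take optimal MILP solutions along a sequence $\delta\to0$ on which $\zeta_\delta$ tends to its lower limit. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a feasible flow, and the costs converge.

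Fix a link and a time $t$, and choose grid times tending to $t$. The corresponding values $l$ in (13) have a convergent subsequence, with limit $e$. Passing to the limit gives $V_a^s(t)=U_a^s(e)$ for all $s$. The limiting flow satisfies FIFO, so $\eta^{\rm F}\le\liminf\zeta_\delta$.

**(ii)** Sampling gives $0\le\eta_\delta^{\rm R}-\eta^{\rm R}\le c\delta$. The set of optimal relaxed flows is non-empty and compact. Choose one that maximizes $\sum_a\int_0^TV_a\,dt$. We show that it satisfies NVH.

Suppose that NVH fails on link $a$ on a set of positive measure. By continuity near a density point of that set, there are a type $s$, a number $\varepsilon>0$, and a set $Z\subset[t_0,t_1]$ of positive measure with two properties:

- on $Z$, the outflow capacity of $a$ and the inflow capacities of all its successors have slack at least $\varepsilon$;
- $U_a^s(t_0-\tau_a)-V_a^s(t_1)\ge2\varepsilon$.

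All traffic eventually leaves $a$, so there is $t_2>t_1$ with $V_a^s(t_2)=V_a^s(t_1)+\varepsilon$. By conservation, some $b\in\Gamma(a)$ makes

$$\mu=\min\{(V_a^s)',(U_b^s)'\}\,\mathbf 1_{[t_1,t_2]}$$

have positive integral. Define $\Delta(0)=0$ and

$$\Delta'=\lambda\left(\frac{\mathbf 1_Z}{|Z|}-\frac{\mu}{\int\mu}\right).$$

Then $0\le\Delta\le\lambda$, and $\Delta$ vanishes outside $[t_0,t_2]$.

For small $\lambda>0$, adding $\Delta$ to both $V_a^s$ and $U_b^s$ preserves monotonicity, conservation, (1), and the flow capacities. Storage cannot bind, by assumption. If $b$ is not a destination link, the TSTC is unchanged while $\sum_a\int V_a$ increases. If $b$ is a destination link, the TSTC decreases by at least $(\alpha-\beta)\int\Delta$. Both cases contradict the choice of the flow. Hence $\eta^{\rm N}=\eta^{\rm R}$.

With one destination, link-based FIFO follows from (1) and the intermediate value theorem. Thus $\eta^*=\eta^{\rm N}$. □
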